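\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hS}{\hat{\Sigma}}
\DeclareMathOperator{\tr}{tr}

\title{A Simpler Proof of the Subsampling Bound\\ for Richer Bayesian Last Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian last layer (BLL) can be enriched with projected Neural Tangent
Kernel (NTK) features and fitted on a subsample of the data.
\citet{calvo2026} showed that using $k$ of the $N$ training points changes its
predictive covariance by $O(k^{-1/2})$, uniformly in $N$. Their proof relies on
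the matrix Bernstein inequality and on control of the empirical spectrum. We
give a proof that needs neither. One identity bounds the error by the lengths
of two averages of independent bounded vectors, and a convexity argument,
included in full, bounds those lengths. The result has a smaller constant, no
dimension inside the logarithm, and no lower bound on $k$. We also give short
proofs of the method's guarantees on conservative variance and on the
estimated projection.
\end{abstract}

\section{Introduction}

Bayesian linear regression on the final hidden representation is a cheap way
to attach error bars to a trained neural network \citep{snoek2015}. Using the
gradients with respect to all parameters, that is, the NTK features
\citep{jacot2018}, also accounts for the earlier layers, but costs far more.
The Rich-BLL method of \citet{calvo2026} lies between the two. It projects the
NTK features onto the last-layer features, and it can form the posterior from
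a uniform subsample of the training set.

The main guarantee for the subsampled method is Theorem~3.5 of that paper,
which bounds the error in the predictive covariance independently of the size
of the training set. Its proof starts from the matrix Bernstein inequality,
which \citet{tropp2012} derives from Lieb's concavity theorem. It then converts
additive errors into multiplicative ones, compares the two empirical second
moments in the semidefinite order, inverts, and solves a scalar maximization
problem.

The shortest route we know from existing work passes through the alternative
bound in the same paper (Theorem~A.4), which implies Theorem~3.5 by the AM--GM
inequality; see Section~\ref{sec:related}. This route also uses matrix
Bernstein. In addition, it must keep the smallest eigenvalues of both empirical
matrices away from zero, which takes Weyl's inequality and a threshold on the
subsample size.

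\begin{table}[h]
\centering\small
\caption{Ingredients of three proofs of the subsampling bound. The first two
columns refer to \citet{calvo2026}.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
 & Original proof & Via Theorem A.4 & This paper\\
\midrule
Concentration & matrix Bernstein & matrix Bernstein & vector Hoeffding\\
 & (cited) & (cited) & (proved here)\\
Empirical spectrum & two-sided control & lower bounds & not estimated\\
Threshold on $k$ & needed & needed & not needed\\
Removal of $N/\sigma^2$ & scalar maximization & AM--GM & contraction\\
\bottomrule
\end{tabular}
\end{table}

In this work we remove both ingredients (Table~\ref{tab:compare}) by measuring
the sampling error through $\hS\Sigma^{-1}-I$, where $\hS$ and $\Sigma$ are the
empirical and true second moments of the features. The error in the posterior
is exactly this matrix multiplied by two contractions. Its summands are also
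small enough in Frobenius norm that we can treat them as ordinary vectors and
still improve on the original constant.

The paper makes three contributions.
\begin{itemize}
\item We prove a stronger form of the subsampling bound from first principles.
The whole argument is Appendix~\ref{app:main}, and the only tail bound it
quotes is Markov's inequality.
\item We show that the original bound remains valid when the feature transform
is learned from the same sample.
\item We give short proofs of the conservative-variance and projection
guarantees, Theorems~3.3 and~3.4 of \citet{calvo2026}.
\end{itemize}

\section{Preliminaries}

We follow the notation of \citet{calvo2026} and, like them, regard the trained
network as fixed. Its gradients with respect to the last layer and the earlier
layers are $\phi^r(x)\in\R^r$ and $\phi^m(x)\in\R^m$. The training points
$\bx_1,\dots,\bx_N$ are iid from a distribution $P_X$ on a set $\mathcal X$,
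and the test points $\bx'_1,\dots,\bx'_{N'}$ also lie in $\mathcal X$. The noise
variance is $\sigma^2>0$. We write $\|\cdot\|_2$ for the Euclidean and spectral
norms and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $\delta\in(0,1)$ and
\[
u_n:=\sqrt{\frac{2\log(4/\delta)}{n}} .
\]

Given a feature map $\phi$, let $\Phi_\bx$ and $\Phi_{\bx'}$ have the training
and test features as rows. The associated Gaussian process has predictive
covariance \citep{rasmussen2006}
\begin{equation}\label{eq:gp}
S_{\bx',\bx'}=\Phi_{\bx'}\Big[I-\Phi_\bx^\top
\big(\Phi_\bx\Phi_\bx^\top+\sigma^2I_N\big)^{-1}\Phi_\bx\Big]\Phi_{\bx'}^\top ,
\end{equation}
which depends only on inner products of features. The matrix in square brackets
is the inverse of $H:=I+\sigma^{-2}\Phi_\bx^\top\Phi_\bx$. To check this,
multiply it on the right by $H$ and use
$\Phi_\bx H=\sigma^{-2}(\Phi_\bx\Phi_\bx^\top+\sigma^2I_N)\Phi_\bx$.

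The choice $\phi=\phi^r$ gives the BLL covariance $S^{\mathrm{bll}}_{\bx',\bx'}$.
Rich-BLL fits a matrix $A\in\R^{m\times r}$ with $\phi^m\approx A\phi^r$ and
uses the features $B\phi^r$, where
$B:=\left(\begin{smallmatrix}A\\ I_r\end{smallmatrix}\right)$. Its covariance is
denoted by $S^B_{\bx',\bx'}$. If $LL^\top=B^\top B$ is the Cholesky
factorization, then $\phi^L:=L^\top\phi^r$ has the same inner products as
$B\phi^r$, so it gives the same covariance.

To subsample, draw indices $s_1,\dots,s_k$ from $\{1,\dots,N\}$ uniformly
without replacement, independently of the data, and put
\[
\Sigma:=\E\big[\phi^L(x)\phi^L(x)^\top\big],\qquad
\hS_N:=\frac1N\sum_{i=1}^N\phi^L(\bx_i)\phi^L(\bx_i)^\top,\qquad
\hS_k:=\frac1k\sum_{i=1}^k\phi^L(\bx_{s_i})\phi^L(\bx_{s_i})^\top .
\]
With $t:=N/\sigma^2$, define
\[
R:=(I_r+t\Sigma)^{-1},\qquad R_n:=(I_r+t\hS_n)^{-1}\quad\text{for }n\in\{k,N\}.
\]
The full and subsampled predictive covariances are then
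\begin{equation}\label{eq:cov}
S^B_{\bx',\bx'}=\Phi^L_{\bx'}R_N\Phi^{L\top}_{\bx'},\qquad
S^{B,k}_{\bx',\bx'}:=\Phi^L_{\bx'}R_k\Phi^{L\top}_{\bx'} .
\end{equation}

\section{Methodology}

We first state the subsampling bound and explain the two observations behind
its proof. We then turn to the guarantees that concern the feature transform.
Those are not used in the proof of the subsampling bound.

\subsection{Bounding the Subsampling Error}

In this subsection $L$ is a fixed matrix, as it is in the original proof.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Suppose that $\|\phi^L(x)\|_2\le K$ on $\mathcal X$ and that
$\lambda_{\min}(\Sigma)>0$. Let $1\le k\le N$. With probability at least
$1-\delta$, for all $N'$ and all test points $\bx'_1,\dots,\bx'_{N'}$
simultaneously,
\[
\big\|S^{B,k}_{\bx',\bx'}-S^B_{\bx',\bx'}\big\|_2
\le N'\,\frac{2K^4}{\lambda_{\min}(\Sigma)}\sqrt{\frac{2\log(4/\delta)}{k}} .
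\]
\end{restatable}

Appendix~\ref{app:main} contains the proof. Under the same hypotheses, with
$\mathcal X$ compact, Theorem~3.5 of \citet{calvo2026} asserts that
\begin{equation}\label{eq:orig}
\big\|S^{B,k}_{\bx',\bx'}-S^B_{\bx',\bx'}\big\|_2
\le N'\,\frac{2K^4}{\lambda_{\min}(\Sigma)}\sqrt{\frac{8\log(4r/\delta)}{3k}}
\end{equation}
with the same probability, provided that
\begin{equation}\label{eq:threshold}
k\ge\frac83\log(4r/\delta)\Big(\frac{8K^2}{\lambda_{\min}(\Sigma)}\Big)^2 .
\end{equation}
Since $2\le 8/3$ and $r\ge1$, Theorem~\ref{thm:main} contains that result in
full.

The first observation is that each empirical posterior should be compared with
the population posterior $R$. The difference factors as
\[
R-R_n=R_n\,\big(\hS_n\Sigma^{-1}-I_r\big)\,(I_r-R).
\]
The outer factors are contractions for every sample, even when $\hS_n$ is
singular. Dropping them removes $t=N/\sigma^2$ from the problem, and no
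empirical eigenvalue has to be estimated.

The second observation is that the middle factor averages independent centered
matrices of \emph{Frobenius} norm at most $\kappa:=K^2/\lambda_{\min}(\Sigma)$.
The target \eqref{eq:orig} already contains the factor $\kappa$, so we can
forget the matrix structure and work in $\R^{r^2}$. It matters that
$\Sigma^{-1}$ stays inside the norm. The raw summands
$\phi^L\phi^{L\top}-\Sigma$ can have Frobenius norm close to $\sqrt2K^2$, and
using that bound would put $4$ in place of $2$ under the square root. This is
too large to give \eqref{eq:orig} for small $\delta$.

\subsection{Guarantees for the Feature Transform}

In practice $L$ is computed from the training points, and the vectors
$\phi^L(\bx_i)$ are then dependent. Our concentration lemma covers this reading
of the original theorem as well. Write
$\Sigma_r:=\E[\phi^r(x)\phi^r(x)^\top]$.

\begin{restatable}{proposition}{learnedprop}\label{prop:learned}
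Suppose that $\phi^r$ is bounded and $\Sigma_r\succ0$, and let $1\le k\le N$.
With probability at least $1-\delta$, inequality \eqref{eq:orig} holds
simultaneously for all test points, all invertible $L$, and all
$K\ge\sup_x\|\phi^L(x)\|_2$ for which \eqref{eq:threshold} is satisfied with
$\Sigma=L^\top\Sigma_rL$.
\end{restatable}

Appendix~\ref{app:learned} contains the proof. The next statement is
Theorem~3.3 of \citet{calvo2026}. We obtain it directly from \eqref{eq:gp}, by
reading a predictive variance as the smallest error of a linear predictor.

\begin{restatable}{theorem}{domthm}\label{thm:dom}
For every $A\in\R^{m\times r}$ and all training and test points,
$S^B_{\bx',\bx'}\succeq S^{\mathrm{bll}}_{\bx',\bx'}$.
\end{restatable}

Appendix~\ref{app:dom} contains the proof. Finally, let $A_*$ minimize
$\E\|\phi^m(x)-A\phi^r(x)\|_2^2$ over $A$, and let $\hat A$ minimize the
corresponding average over the training points.

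\begin{restatable}{theorem}{projthm}\label{thm:proj}
Suppose that $\|\phi^m(x)\|_2\le K$ and $\|\phi^r(x)\|_2\le K$ on $\mathcal X$,
and that $\Sigma_r\succ0$. Put $\kappa_r:=K^2/\lambda_{\min}(\Sigma_r)$. If
$N\ge8\kappa_r^2\log(4/\delta)$, then with probability at least $1-\delta$ the
minimizer $\hat A$ is unique and
\[
\|\hat A-A_*\|_2\le2\kappa_r(1+\kappa_r)\sqrt{\frac{2\log(4/\delta)}{N}} .
\]
\end{restatable}

Appendix~\ref{app:proj} contains the proof. This implies Theorem~3.4 of
\citet{calvo2026}, which has $\log(2(m+r)/\delta)$ in place of
$\log(4/\delta)$.

\section{Related Work}\label{sec:related}

\paragraph{Guarantees for Rich-BLL.}
The method and the three original theorems are due to \citet{calvo2026}. The
argument closest to ours is their proof of Theorem~A.4, which applies the
resolvent identity to $R_k-R_N$. Writing $\lambda=\lambda_{\min}(\Sigma)$, it
gives \eqref{eq:orig} with $2K^4/\lambda$ replaced by
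$4K^4N^{-1}(\sigma/N+\lambda/(2\sigma))^{-2}$, under a threshold weaker than
\eqref{eq:threshold}. This implies \eqref{eq:orig}, because
$(\sigma/N+\lambda/(2\sigma))^2\ge2\lambda/N$. Both resolvents in that argument
are random, which is why it needs lower bounds on empirical eigenvalues.

\paragraph{Concentration in Hilbert space.}
Lemma~\ref{lem:hoeffding} is known: it is a special case of Theorem~3.5 of
\citet{pinelis1994}, and \citet{kallenberg1991} proved related dimension-free
bounds. Our proof of it combines the hyperbolic-cosine potential of Pinelis
with the chord argument of \citet{hoeffding1963}. We include it for
completeness and claim no novelty for it. Treating an empirical covariance as a
vector in Hilbert--Schmidt space is standard in kernel methods
\citep{zwald2005}, and \citet{rosasco2010} used this viewpoint to simplify
proofs in spectral approximation. Comparing empirical and population resolvents
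is equally standard in regularized least squares \citep{devito2005}. What we add
is the pairing of the factorization \eqref{eq:identity} with the estimate
\eqref{eq:frob}, which lets these tools reach the constant in \eqref{eq:orig}.

\paragraph{Least squares with random design.}
Whitened features of bounded leverage, which we use for
Proposition~\ref{prop:learned}, appear in \citet{cohen2013} and
\citet{hsu2014}. The former also note that the largest leverage is at least the
dimension, which is the counterpart of our inequality $r\le\kappa$. Using a
matrix Chernoff bound, they control the whitened second moment in spectral norm
at rate $\sqrt{\kappa\log(2r/\delta)/n}$ for large $n$. Matrix concentration can
therefore improve the dependence on $\kappa$, although \eqref{eq:orig} does not
use this gain. In a spirit similar to ours, \citet{mourtada2022} avoid matrix
concentration when bounding the expected risk of ridge regression, by an
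argument based on exchangeability.

\section{Conclusion}

The subsampling guarantee for Rich-BLL follows from one factorization, one
Frobenius-norm computation, and Hoeffding's convexity argument applied to
vectors. The factorization also explains why the error does not grow with the
training set: the weight $N/\sigma^2$ appears only inside contractions. The same
concentration lemmas cover a learned transform and the estimated projection.

\section*{Impact Statement}

This work simplifies the analysis of an existing method. It introduces no new
algorithm, data, or application.

\begin{thebibliography}{99}

\bibitem[Calvo-Ordo\~nez et~al.(2026)]{calvo2026}
S.~Calvo-Ordo\~nez, J.~Plenk, R.~Bergna, \'A.~Cartea, Y.~Gal,
J.~M. Hern\'andez-Lobato, and K.~Ciosek.
Richer Bayesian last layers with subsampled NTK features.
arXiv:2602.01279, 2026.

\bibitem[Cohen et~al.(2013)]{cohen2013}
A.~Cohen, M.~A. Davenport, and D.~Leviatan.
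On the stability and accuracy of least squares approximations.
\emph{Foundations of Computational Mathematics}, 13, 2013. arXiv:1111.4422.

\bibitem[De~Vito et~al.(2005)]{devito2005}
E.~De~Vito, L.~Rosasco, A.~Caponnetto, U.~De~Giovannini, and F.~Odone.
Learning from examples as an inverse problem.
\emph{Journal of Machine Learning Research}, 6:883--904, 2005.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hsu et~al.(2014)]{hsu2014}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Random design analysis of ridge regression.
\emph{Foundations of Computational Mathematics}, 14, 2014. arXiv:1106.2363.

\bibitem[Jacot et~al.(2018)]{jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
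In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Kallenberg and Sztencel(1991)]{kallenberg1991}
O.~Kallenberg and R.~Sztencel.
Some dimension-free features of vector-valued martingales.
\emph{Probability Theory and Related Fields}, 88:215--247, 1991.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco.
An elementary analysis of ridge regression with random design.
arXiv:2203.08564, 2022.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Rasmussen and Williams(2006)]{rasmussen2006}
C.~E. Rasmussen and C.~K.~I. Williams.
\emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem[Rosasco et~al.(2010)]{rosasco2010}
L.~Rosasco, M.~Belkin, and E.~De~Vito.
On learning with integral operators.
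\emph{Journal of Machine Learning Research}, 11:905--934, 2010.

\bibitem[Snoek et~al.(2015)]{snoek2015}
J.~Snoek et~al.
Scalable Bayesian optimization using deep neural networks.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Zwald and Blanchard(2005)]{zwald2005}
L.~Zwald and G.~Blanchard.
On the convergence of eigenspaces in kernel principal component analysis.
In \emph{Advances in Neural Information Processing Systems 18},
pp.~1649--1656, 2005.

\end{thebibliography}

\appendix

\section{Proof of the Subsampling Bound}\label{app:main}

\subsection{Vector Concentration Bound}

\begin{lemma}[Hoeffding's inequality for vectors]\label{lem:hoeffding}
Let $Z_1,\dots,Z_n$ be independent mean-zero random vectors in a Euclidean
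space, with $\|Z_i\|\le c$ for some $c>0$. Then
$\|\frac1n\sum_iZ_i\|\le c\,u_n$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Put $u:=u_n$ and $Y_i:=uZ_i/c$, so that $\|Y_i\|\le u$. Fix a vector $s=ae$,
where $a=\|s\|$ and $e$ is a unit vector. The weight
$\alpha:=\frac12(1+\langle e,Y_i\rangle/u)$ lies in $[0,1]$, has mean
$\frac12$, and satisfies
\[
\|s+Y_i\|^2\le a^2+2a\langle e,Y_i\rangle+u^2
=\alpha(a+u)^2+(1-\alpha)(a-u)^2 .
\]
The function $v\mapsto\cosh\sqrt v=\sum_{j\ge0}v^j/(2j)!$ is increasing and
convex on $[0,\infty)$. Applying it and taking expectations gives
\[
\E\cosh\|s+Y_i\|\le\tfrac12\cosh(a+u)+\tfrac12\cosh(a-u)=\cosh\|s\|\,\cosh u .
\]
By independence we may use this conditionally, with $s=Y_1+\dots+Y_{i-1}$, for
each $i$ in turn. Hence $\E\cosh\|\sum_iY_i\|\le(\cosh u)^n\le\exp(nu^2/2)$. If
$\|\frac1n\sum_iZ_i\|>cu$, then $\|\sum_iY_i\|>nu^2$, and so
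$\cosh\|\sum_iY_i\|>\frac12\exp(nu^2)$. By Markov's inequality this has
probability at most $2\exp(-nu^2/2)=\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:ratio}
Let $\phi_1,\dots,\phi_n$ be iid copies of a random vector $\phi\in\R^r$ with
$\|\phi\|_2\le K$ and $\Sigma:=\E[\phi\phi^\top]\succ0$. Put
$\hS:=\frac1n\sum_i\phi_i\phi_i^\top$ and $\kappa:=K^2/\lambda_{\min}(\Sigma)$.
Then $\|\hS\Sigma^{-1}-I_r\|_F\le\kappa u_n$ with probability at least
$1-\delta/2$.
\end{lemma}

\begin{proof}
The matrix $\hS\Sigma^{-1}-I_r$ is the average of $n$ independent copies of the
mean-zero matrix $Z:=\phi\phi^\top\Sigma^{-1}-I_r$. Let
$q:=\phi^\top\Sigma^{-1}\phi\in[0,\kappa]$. We have
$\|\Sigma^{-1}\phi\|_2^2\le q/\lambda_{\min}(\Sigma)$. Also $1\le r\le\kappa$,
because $r\lambda_{\min}(\Sigma)\le\tr\Sigma\le K^2$. Expanding the square,
\begin{equation}\label{eq:frob}
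\|Z\|_F^2=\|\phi\|_2^2\,\|\Sigma^{-1}\phi\|_2^2-2q+r
\le(\kappa-1)q+\kappa\le\kappa^2 .
\end{equation}
Now apply Lemma~\ref{lem:hoeffding} in $(\R^{r\times r},\|\cdot\|_F)$ with
$c=\kappa$.
\end{proof}

\mainthm*

\begin{proof}
For $n\in\{k,N\}$, the relations $R_n^{-1}-R^{-1}=t(\hS_n-\Sigma)$ and
$t\Sigma R=I_r-R$ give
\begin{equation}\label{eq:identity}
R-R_n=R_n\,t(\hS_n-\Sigma)\,R=R_n\,\big(\hS_n\Sigma^{-1}-I_r\big)\,(I_r-R).
\end{equation}
Both $R_n$ and $I_r-R$ are symmetric with eigenvalues in $[0,1]$, so
$\|R-R_n\|_2\le\|\hS_n\Sigma^{-1}-I_r\|_F$.

The indices $s_i$ are distinct and independent of the data, so the subsample is
itself iid from $P_X$. Apply Lemma~\ref{lem:ratio} to the subsample and to the
full sample. By a union bound, with probability at least $1-\delta$,
\[
\|R_k-R_N\|_2\le\kappa u_k+\kappa u_N\le2\kappa u_k .
\]
This event does not involve the test points. Since
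$\|\Phi^L_{\bx'}\|_2^2\le\|\Phi^L_{\bx'}\|_F^2\le N'K^2$, equation
\eqref{eq:cov} gives
$\|S^{B,k}_{\bx',\bx'}-S^B_{\bx',\bx'}\|_2\le2N'K^2\kappa u_k$, which is the
stated bound.
\end{proof}

\section{Proofs of the Guarantees for the Feature Transform}

\subsection{Proof of Proposition~\ref{prop:learned}}\label{app:learned}

\learnedprop*

\begin{proof}
The features $\psi:=\Sigma_r^{-1/2}\phi^r$ have second moment $I_r$ and do not
depend on $L$. Let $\kappa_0:=\sup_x\|\psi(x)\|_2^2$. By Lemma~\ref{lem:ratio},
with probability at least $1-\delta$, the empirical second moments of $\psi$ on
the subsample and on the full sample are both within $\kappa_0u_k$ of $I_r$ in
spectral norm. We work on this event.

Take any $L$ and $K$ as in the statement, and put
$\kappa:=K^2/\lambda_{\min}(\Sigma)$ and $\epsilon:=\kappa u_k$. Condition
\eqref{eq:threshold} gives $\epsilon\le1/8$. The identity
$\|\psi\|_2^2=\phi^{L\top}\Sigma^{-1}\phi^L$ gives $\kappa_0\le\kappa$. Since
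$\phi^L=L^\top\Sigma_r^{1/2}\psi$, it follows that
$(1-\epsilon)\Sigma\preceq\hS_n\preceq(1+\epsilon)\Sigma$ for $n\in\{k,N\}$, and
hence $(1-\epsilon)R^{-1}\preceq R_n^{-1}\preceq(1+\epsilon)R^{-1}$. Inversion
reverses the order, so both $R_k$ and $R_N$ lie between $R/(1+\epsilon)$ and
$R/(1-\epsilon)$. Therefore
\[
\|R_k-R_N\|_2\le\frac{2\epsilon}{1-\epsilon^2}\,\|R\|_2
\le2\epsilon\sqrt{4/3}=2\kappa\sqrt{\frac{8\log(4/\delta)}{3k}} .
\]
Combining this with \eqref{eq:cov} and $\|\Phi^L_{\bx'}\|_2^2\le N'K^2$ yields
\eqref{eq:orig}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}\label{app:dom}

\domthm*

\begin{proof}
Let $v\in\R^{N'}$. Completing the square in $b$ shows that the covariance
\eqref{eq:gp} of any feature map satisfies the classical formula for the error
of the best linear predictor,
\[
v^\top S_{\bx',\bx'}v=\min_{b\in\R^N}
\Big\{\big\|\Phi_{\bx'}^\top v-\Phi_\bx^\top b\big\|_2^2+\sigma^2\|b\|_2^2\Big\}.
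\]
Put $w:=\Phi^{r\top}_{\bx'}v-\Phi^{r\top}_\bx b$. The first term equals
$\|w\|_2^2$ for the features $\phi^r$, and it equals
$\|Bw\|_2^2=\|Aw\|_2^2+\|w\|_2^2$ for the features $B\phi^r$. The second
objective is at least the first for every $b$, so the same holds for their
minima.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proj}}\label{app:proj}

\projthm*

\begin{proof}
The normal equations give $A_*=\E[\phi^m\phi^{r\top}]\Sigma_r^{-1}$, so
$\|A_*\|_2\le\kappa_r$. The independent matrices
\[
W_i:=\big(\phi^m(\bx_i)-A_*\phi^r(\bx_i)\big)\phi^r(\bx_i)^\top
\]
therefore have mean zero and Frobenius norm at most $(1+\kappa_r)K^2$. With
$\hS_r:=\frac1N\sum_i\phi^r(\bx_i)\phi^r(\bx_i)^\top$, the empirical normal
equations read $(\hat A-A_*)\hS_r=\frac1N\sum_iW_i$. By
Lemmas~\ref{lem:hoeffding} and~\ref{lem:ratio}, with probability at least
$1-\delta$,
\[
\Big\|\frac1N\sum_{i=1}^NW_i\Big\|_F\le(1+\kappa_r)K^2u_N
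\qquad\text{and}\qquad
\|\hS_r\Sigma_r^{-1}-I_r\|_F\le\kappa_ru_N\le\frac12 .
\]
The second inequality shows that $\hS_r\Sigma_r^{-1}$ has an inverse of
spectral norm at most $2$. Thus $\hS_r$ is invertible, with
$\|\hS_r^{-1}\|_2\le2/\lambda_{\min}(\Sigma_r)$. Hence $\hat A$ is unique and
$\|\hat A-A_*\|_2\le2\kappa_r(1+\kappa_r)u_N$.
\end{proof}

\end{document}
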